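# The Most Uncertain Direction Is Near-Optimal at Every Query Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian learner who asks binary questions can follow a simple rule: find the direction of largest posterior variance, and ask the question along it whose two answers are equally likely. Heo et al. (2026) proved that a Laplace version of this rule, DURM, is asymptotically optimal for Gaussian priors in fixed dimension. We determine the optimal Bayes risk in their logistic model, up to universal constants, for every log-concave prior, dimension, noise level and expected number of queries. We prove that the rule attains this risk when it is run on the exact posterior. With a constant factor more queries, it comes within a factor $1+\varepsilon$ of the best adaptive procedure. When the target accuracy is separated from the prior spectrum, its query count is optimal including the leading constant, uniformly in the dimension. The lower bounds combine the recent solution of Bourgain's slicing problem with an inequality that charges Shannon and Fisher information to one budget. We also show that the Laplace version can need exponentially more queries.

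## 1. Introduction

A platform that meets a new user can ask only a limited number of questions. It usually has a prior over user parameters, with large variance in some directions and little in others. It needs to know how accurately the user can be estimated within its budget, and which questions achieve that accuracy.

Heo et al. (2026) proposed Directional Uncertainty Reduction Maximization (DURM) for this task. DURM finds the most uncertain direction of a Laplace approximation and chooses the query whose likelihood changes fastest along it. For logistic responses with slope at most $\alpha$ and a Gaussian prior on $\mathbb R^d$, they showed that the posterior precision eventually grows at the optimal rate $\alpha^2/(4d)$. They named the local approximation and the restricted priors as limitations, and suggested that the idea should survive with a better notion of the most uncertain direction.

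We prove this for all log-concave priors and at every budget. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the prior covariance. Given a budget $t$, define the level $\ell_t$ by

$$
t=\sum_{i:\lambda_i>\ell_t}\left[\frac12\log_2\frac{\lambda_i}{\ell_t}+\frac4{\alpha^2}\left(\frac1{\ell_t}-\frac1{\lambda_i}\right)\right]. \tag{1}
$$

The first term counts the bits needed to locate a coordinate. The second counts the repetitions needed to average out response noise. We call the rule based on the true posterior covariance *exact DURM*, and we prove three guarantees for it.

1. **Same budget.** The smallest mean squared error achievable with $t$ expected queries is $\sum_i\min(\lambda_i,\ell_t)$, up to universal constants. Exact DURM achieves this order with the same budget (Theorem 4.6).
2. **Nearly the same risk.** After $O(\varepsilon^{-5}t)$ queries, exact DURM is within a factor $1+\varepsilon$ of every procedure with budget $t$. It needs to know neither $t$ nor $\varepsilon$ (Theorem 4.7).
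3. **Exact constants.** When $\ell_t$ is well separated from the spectrum, (1) is the optimal query count up to a factor $1+o(1)$, and exact DURM attains it (Theorem 4.8).

No constant depends on the dimension, the prior or $\alpha$. We also extend the first guarantee to the multi-dimensional item response (MIRT) model, for uncorrelated skills or sufficiently large budgets.

**Related work.** The query rule is not ours. Cutting the longest axis of the uncertainty region is a principle of polyhedral conjoint analysis (Toubia et al., 2004) and of principal-direction trees (Verma et al., 2009). Exact DURM selects the same queries as the equiprobable max-variance rule of Canal et al. (2019). Chumbalov et al. (2020) derive the same direction for Gaussian beliefs.

The closest result is that of Canal et al. (2019). For the uniform prior on a cube, they show that $O\big((d+d^2/(\alpha^2\ell))\log(1/\ell)\big)$ expected queries bring the $d$th root of the covariance determinant below $\ell$. Their lower bound has no noise term. They leave open both a mean squared error guarantee and a lower bound that reflects the noise. Theorem 4.8 answers both questions. For that prior, as $\ell\to0$, error $d\ell$ requires and is achieved with

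$$
(1+o(1))\left(\frac d2\log_2\frac1\ell+\frac{4d}{\alpha^2\ell}\right)
$$

expected queries, uniformly in $d$ and $\alpha$.

Other guarantees for greedy design are asymptotic in fixed dimension (Paninski, 2005; Li & Zhao, 2024), or depend on instance parameters such as separability or initial leverage (Chen et al., 2015; Mussmann, 2026).

Our lower bounds use the theorems of Guan (2024) and Klartag & Lehec (2025). The entropy form of slicing is due to Bobkov & Madiman (2011). Marsiglietti & Kostina (2018) apply entropy bounds to rate distortion for log-concave sources. Aras et al. (2019) use logarithmic Sobolev inequalities to obtain Fisher information bounds for nonsmooth priors.

## 2. Problem and Preliminaries

### 2.1. Problem Setup

**Prior.** The parameter $\theta\in\mathbb R^d$ has a known log-concave density. Examples are Gaussians, products of Laplace densities and uniform densities on convex bodies. Its covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$.

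**Adaptive query selection.** A *procedure* chooses queries using past responses and internal randomness. It stops after $\tau$ responses and returns an estimate $\hat\theta$. Its *risk* is $\mathbb E\|\hat\theta-\theta\|^2$, where the expectation includes the prior.

**Notation.** Logarithms are natural unless marked otherwise, and $\log_+=\max(\log,0)$. The letters $c,C$ denote positive universal constants that may change between lines.

### 2.2. Response models

#### 2.2.1. Logistic response model

A query is a pair $(x,x_0)\in\mathbb R^d\times\mathbb R$ with $\|x\|\le\alpha$. The response is $y=1$ with probability $\phi(x^\top\theta+x_0)$, where $\phi(z)=1/(1+e^{-z})$, and $y=0$ otherwise. This is the cylindrical query set of Heo et al. (2026).

We also allow $\alpha=\infty$, meaning noiseless halfspace queries. All terms containing $1/\alpha$ are then zero.

#### 2.2.2. MIRT response model

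A query is a vector $x\in(-\infty,\infty]^d$, and $y=1$ with probability $\prod_j\phi(x_j+\theta_j)$. A query with one finite entry tests a single skill. It is a logistic query with slope one along a coordinate axis.

## 3. Algorithm

**Algorithm 1** Exact DURM

**for** $s=0,1,2,\dots$ **do**

1. Compute the posterior covariance $\Sigma_s$ and a unit eigenvector $u_s$ for its largest eigenvalue $z_s$.
2. Choose $b_s$ so that the posterior mean of $\phi(\alpha(u_s^\top\theta-b_s))$ is $1/2$.
3. Ask $(\alpha u_s,-\alpha b_s)$, observe $y_{s+1}$ and update the posterior.

**end for**

On stopping, return the posterior mean.

**Most uncertain direction.** The covariance replaces the inverse Hessian used by DURM. Every posterior is log-concave, because both logistic likelihoods are. For a Gaussian prior, with ties broken along a fixed eigenbasis, the posterior remains a product and only one-dimensional integrals are needed.

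**Query selection.** At any point of the hyperplane $u_s^\top\theta=b_s$, the chosen query maximizes the directional derivative of the likelihood along $u_s$. For $\alpha=\infty$, the threshold $b_s$ is the posterior median of $u_s^\top\theta$.

**Stopping.** Fix a universal $C_1\ge1$ such that $\mathbb EX^4\le C_1(\mathbb EX^2)^2$ for every real log-concave $X$. Define $g$ by $g(0)=0$ and

$$
\frac1{g(z)}=\frac4{\alpha^2z^2}+\frac{C_1}z. \tag{2}
$$

For a target level $\ell>0$, put $v=\max(\ell,\alpha^{-2})$, and let $S$ be the first $s$ with $z_s\le v$. We stop at

$$
\tau_\ell=S+\#\{i:\lambda_i>\ell\}\cdot\left\lceil\int_\ell^v\frac{dz}{g(z)}\right\rceil. \tag{3}
$$

The level determines only when the algorithm stops. It does not affect the queries.

## 4. Analysis

We first define the benchmark and the quantities that describe it. Proofs are in the Appendix.

**Definition 4.1.** Let $R^*(t)$ be the infimum of the risk over procedures with $\mathbb E\tau\le t$. Let $N^*(R)$ be the infimum of $\mathbb E\tau$ over procedures with risk at most $R$. For $\ell>0$, set

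$$
k(\ell)=\#\{i:\lambda_i>\ell\},\qquad D(\ell)=\sum_i\min(\lambda_i,\ell),\qquad m(\ell)=\frac{D(\ell)}\ell,
$$

$$
B(\ell)=\frac12\sum_i\log_+\frac{\lambda_i}\ell,\qquad
T(\ell)=\frac{B(\ell)}{\log2}+\frac4{\alpha^2}\sum_{i\le k(\ell)}\left(\frac1\ell-\frac1{\lambda_i}\right).
$$

For $t\ge0$, let $\ell_t\in(0,\lambda_1]$ be the unique solution of $T(\ell_t)=t$.

The *effective dimension* $m(\ell)$ is nonincreasing in $\ell$ and lies between $k(\ell)$ and $d$. The pair $(B,D)$ is the reverse water-filling curve of a Gaussian source with covariance $\Sigma$ (Cover & Thomas, 2006).

### 4.1. Logistic response model

The first proposition measures the progress made by one query.

**Proposition 4.2.** *Under exact DURM,*

$$
\mathbb E[\Sigma_{s+1}\mid y_1,\dots,y_s]=\Sigma_s-a_sa_s^\top
$$

*for a vector $a_s$ with $(u_s^\top a_s)^2\ge g(z_s)$.*

The eigenvectors may rotate, and an individual response may increase the variance. The risk nevertheless obeys a deterministic bound. Let $\psi(z)=z-g(z)$, and write $\psi^j$ for its $j$th iterate.

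**Proposition 4.3.** *The risk $R_n$ of exact DURM after exactly $n$ queries satisfies*

$$
R_n\le\min_{n_1+\dots+n_d=n}\ \sum_i\psi^{n_i}(\lambda_i),
$$

*where the $n_i$ are nonnegative integers.*

This bound loses a constant factor in the number of bits per query. An entropy argument removes that loss.

**Theorem 4.4.** *Exact DURM stopped at $\tau_\ell$ has risk at most $D(\ell)$, and*

$$
\mathbb E\tau_\ell\le\frac{B(\ell)}{\log2}+\frac{4k(\ell)}{\alpha^2\ell}+C_1k(\ell)\log_+\frac1{\alpha^2\ell}+Cm(\ell).
$$

We now turn to arbitrary procedures. Let $Y$ be the transcript, including internal randomness, and let $L_Y(\theta)$ be its likelihood. Write

$$
I=I(\theta;Y),\qquad F=\mathbb E\|\nabla\log L_Y(\theta)\|^2
$$

for its mutual information and the expected trace of its Fisher information.

**Proposition 4.5.** *Every procedure with $\mathbb E\tau<\infty$ satisfies*

$$
\frac I{\log2}+\frac4{\alpha^2}F\le\mathbb E\tau.
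$$

The second term alone gives the trace bound behind Theorem 4.6 of Heo et al. (2026). The first alone says that a response carries at most one bit. The bound on their sum explains why the two costs in (1) add.

Our main theorem follows.

**Theorem 4.6.** *For every $d$, every log-concave prior, every $\alpha\in(0,\infty]$ and every $t\ge0$,*

$$
c\,D(\ell_t)\le R^*(t)\le C\,D(\ell_t).
$$

*The upper bound is attained by exact DURM, stopped at $\tau_{\ell'}$ for an explicit level $\ell'$ with $\mathbb E\tau_{\ell'}\le t$. Its expected posterior entropy exceeds the best possible with budget $t$ by at most $Cm(\ell_t)$.*

Both sides use the same budget. This matters because the risk can decay exponentially in $t$, so a constant-factor loss in queries could cause an unbounded loss in risk. For $\alpha=\infty$, the lower bound uses only $I\le t\log2$. Exact DURM is then competitive with procedures that may ask arbitrary yes-or-no questions.

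When few queries are available, even the best procedure may remove only a fraction of the variance. The next theorem gives a finer comparison that also covers this regime.

**Theorem 4.7.** *For every $\varepsilon\in(0,1]$, every $t\ge0$ and every integer $n\ge C\varepsilon^{-5}t$,*

$$
R_n\le(1+\varepsilon)R^*(t).
$$

Both losses disappear when the level is separated from the spectrum.

**Theorem 4.8.** *Let $k=k(\ell)\ge1$, and suppose that*

$$
\delta:=\frac1{\log(\lambda_k/\ell)}+\frac1{k\ell}\sum_{i>k}\lambda_i\le1.
$$

*Then*

$$
(1-C\delta^{1/3})\,T(\ell)\le N^*(D(\ell))\le\mathbb E\tau_\ell\le(1+C\delta^{1/2})\,T(\ell).
$$

For a fixed prior and finite $\alpha$, letting $\ell\to0$ gives $R^*(t)\sim4d^2/(\alpha^2t)$. This corresponds to the precision rate $\alpha^2/(4d)$ of Heo et al. (2026). The theorem also applies when the dimension grows, and when the two terms in (1) have comparable size.

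The exact posterior and log-concavity both matter.

**Proposition 4.9.**

*(a) Let $d=\alpha=1$, with prior $\mathcal N(0,\sigma^2)$ and $\sigma\ge3$. After $t\le\sigma/(6\log\sigma)$ queries of the original DURM, every estimator has risk at least $c\sigma^2$. Exact DURM reaches risk $1$ with at most $\log_2\sigma+C$ expected queries.*

*(b) Let $\alpha=\infty$. For every $N\ge2$ there is a prior that is not log-concave and has the following properties. Some procedure achieves risk at most $2/\sqrt N$ with $\lceil\log_2N\rceil$ queries. Exact DURM has risk at least $1-1/N$ after $\lfloor\sqrt N\rfloor$ queries.*

### 4.2. MIRT response model

Here we restrict Algorithm 1 to coordinate directions, so that it tests the skill with the largest posterior variance. Competing procedures may ask any multi-skill question, and their posteriors need not be log-concave. Define $\ell_t$ with $\alpha=1$.

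**Theorem 4.10.** *In the MIRT model, $R^*(t)\ge cD(\ell_t)$ for every log-concave prior and every $t$. The single-skill rule, suitably stopped, achieves risk at most $CD(\ell_t)$ with at most $t$ expected queries in each of these cases:*

- *$\Sigma$ is diagonal and $t$ is arbitrary;*
- *$\Sigma$ is arbitrary and $\ell_t\le c\lambda_d$.*

## 5. Conclusion

For log-concave priors, the covariance spectrum determines the optimal risk of adaptive logistic queries up to universal constants. Asking balanced questions along the most uncertain direction attains that risk.

The analysis has three limitations. First, we assume exact posterior calculations and do not analyze sampling error. Second, the logistic results require the full cylindrical query set. Third, we have not optimized the constants, which may be large. It remains open whether Theorem 4.7 holds with $\varepsilon=0$ and a universal factor in the number of queries.

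## Impact Statement

This work is theoretical and uses no user data. It studies how many questions are needed to estimate preferences or abilities.

## A. Omitted Proofs

We write $h$ for differential entropy and $h_b$ for binary entropy. Standard Gaussian vectors $G,G'$ are independent of all other variables. For $\alpha=\infty$, omit every step involving $F$.

We use the following known facts.

**(F1)** Marginals and sections of log-concave densities are log-concave. A real log-concave $X$ has density at most $\operatorname{Var}(X)^{-1/2}$ and satisfies $\mathbb EX^4\le C_1(\mathbb EX^2)^2$ (Lovász & Vempala, 2007).

**(F2)** A log-concave $X\in\mathbb R^n$ with density $p$ and covariance $K$ satisfies $\|p\|_\infty(\det K)^{1/2}\le C^n$ (Klartag & Lehec, 2025). Since $h(X)\ge-\log\|p\|_\infty$, there is a universal $C_0>0$ with

$$
h(X)\ge\tfrac12\log\det(2\pi eK)-C_0n.
$$

**(F3)** Let $X$ be log-concave, $U_s=\sqrt sX+G$ and $A_s=\operatorname{Cov}(X\mid U_s)$. Then (Guo et al., 2005; Payaró & Palomar, 2009)

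$$
\frac d{ds}I(X;U_s)=\tfrac12\mathbb E\operatorname{tr}A_s,\qquad
\frac d{ds}\mathbb E\operatorname{tr}A_s=-\mathbb E\operatorname{tr}A_s^2.
$$

**(F4)** If moreover $X\in\mathbb R^n$ has identity covariance, then $\mathbb E\operatorname{tr}A_s^2\le Cn$ for all $s>0$ (Guan, 2024; see also Klartag & Lehec, 2025). We use only the consequence

$$
I(X;U_s)\ge\tfrac12ns(1-C_3s),
$$

with $C_3>0$ universal. It follows from (F3), and extends from compactly supported laws by truncation.

**(F5)** Suppose $\mu$ has density proportional to $e^{-\|x\|^2/(2v)}$ times a log-concave function. Then $\operatorname{Cov}(\mu)\preceq v\,\mathrm{Id}$. If $d\nu\propto L\,d\mu$ with $L$ smooth and positive, then

$$
\|\mathbb E_\nu X-\mathbb E_\mu X\|^2\le2v\,\mathrm{KL}(\nu\|\mu)\le v^2\,\mathbb E_\nu\|\nabla\log L\|^2.
$$

These follow from the Brascamp–Lieb, Talagrand and logarithmic Sobolev inequalities (Bakry et al., 2014).

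### A.1. Proofs for Section 4.1: the algorithm

Use an eigenbasis of $\Sigma$ as coordinates throughout A.1–A.3.

**Proof of Proposition 4.2.** Condition on the past, and put $a_s=\operatorname{Cov}(\theta,2y_{s+1}-1)$. The response is a fair coin, so the posterior mean moves by $\pm a_s$. The law of total covariance gives the identity.

Let $X=u_s^\top\theta-b_s$, $\beta=\alpha/2$ and $q=\mathbb EX^2\ge z_s$. We use $\tanh x\ge x/\sqrt{1+x^2}$ for $x\ge0$, followed by Jensen's inequality under the law weighted by $X^2$:

$$
u_s^\top a_s=\mathbb E[X\tanh(\beta X)]
\ge\mathbb E\frac{\beta X^2}{\sqrt{1+\beta^2X^2}}
\ge\frac{\beta q}{\sqrt{1+\beta^2\mathbb EX^4/q}}.
$$

By (F1), the square of the right side is at least $g(q)\ge g(z_s)$. For $\alpha=\infty$, Hölder's inequality gives $\mathbb E|X|\ge q^{3/2}/(\mathbb EX^4)^{1/2}$, with the same conclusion. □

**Proof of Proposition 4.3.** The function $g$ is convex, with $0\le g'\le1$. Thus $\psi$ and its iterates are nonnegative, nondecreasing, concave and 1-Lipschitz. Define

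$$
V_n(w)=\min_{\sum_i n_i=n}\ \sum_i\psi^{n_i}(w_i).
$$

This function is symmetric, concave and nondecreasing in each coordinate.

Suppose $w_1$ is the largest coordinate and $n\ge1$. Some minimizing allocation has $n_1\ge1$. Indeed, if $n_1=0<n_j$, exchanging the two does not increase the sum, because $z-\psi^{n_j}(z)$ is nondecreasing. Therefore

$$
V_n(w)=V_{n-1}(\psi(w_1),w_2,\dots,w_d).
$$

Now let $w$ be the spectrum of $\Sigma_s$. Let $w'$ be the diagonal of $\Sigma_{s+1}$ in an eigenbasis of $\Sigma_s$ starting with $u_s$. The diagonal of a symmetric matrix is a convex combination of permutations of its spectrum, so

$$
V_{n-1}(\operatorname{spec}\Sigma_{s+1})\le V_{n-1}(w').
$$

By Proposition 4.2, the conditional mean of $w'$ is at most $(\psi(w_1),w_2,\dots,w_d)$ coordinatewise. Jensen's inequality gives

$$
\mathbb E[V_{n-1}(\operatorname{spec}\Sigma_{s+1})\mid y_1,\dots,y_s]\le V_n(\operatorname{spec}\Sigma_s).
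$$

Iterate, and note that $V_0(\operatorname{spec}\Sigma_n)=\operatorname{tr}\Sigma_n$. □

Since $g$ is increasing, $\int_{\psi(z)}^z dx/g(x)\ge1$. Hence, for $z\ge\ell$,

$$
j\ge\int_\ell^z\frac{dx}{g(x)}\quad\Longrightarrow\quad\psi^j(z)\le\ell. \tag{4}
$$

For $v>0$, define

$$
W_v=\theta+\sqrt vG,\qquad J(v)=I(\theta;W_v),\qquad M(v)=\mathbb E\operatorname{tr}\operatorname{Cov}(\theta\mid W_v).
$$

The Gaussian maximizes entropy for a given covariance, so

$$
J(v)\le\tfrac12\sum_i\log(1+\lambda_i/v)\le B(v)+\tfrac12m(v). \tag{5}
$$

**Proof of Theorem 4.4.** Put $v=\max(\ell,\alpha^{-2})$.

*Step 1: a weighted count of queries.* Define $f$ by $f(0)=0$ and

$$
f'(z)=v^{-1}\min\{1,(v/z)^{5/4}\}.
$$

Then $f$ is concave and $0\le f(z)\le5\min(z/v,1)$. Concavity of $A\mapsto\operatorname{tr}f(A)$ and Proposition 4.2 show that $\operatorname{tr}f(\Sigma_s)$ decreases in conditional expectation by at least

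$$
a_s^\top f'(\Sigma_s)a_s\ge f'(z_s)g(z_s).
$$

For $z\ge v$, we have $g(z)\ge z/(4+C_1)$. Summing over time gives

$$
\mathbb E\sum_{s<S}(v/z_s)^{1/4}\le5(4+C_1)m(v). \tag{6}
$$

*Step 2: the responses are nearly determined by $W_v$.* Condition on a past with $s<S$. The next response is the indicator of $u_s^\top\theta+\xi/\alpha>b_s$, where $\xi$ is an independent standard logistic variable. Predict it by the indicator of $u_s^\top W_v>b_s$.

The prediction fails only if $u_s^\top\theta$ lies in an independent random interval of length $|\xi/\alpha-\sqrt v\,u_s^\top G|$. The mean length is at most $3\sqrt v$. By (F1), the failure probability is at most $3\sqrt{v/z_s}$. Since $h_b(q)\le2\sqrt q$, the entropy of the response given this past and $W_v$ is at most $4(v/z_s)^{1/4}$.

Without $W_v$, every response is a fair coin. The transcript stopped at $S\wedge n$ therefore has entropy $\mathbb E(S\wedge n)\log2$. Its mutual information with $W_v$ is at most $J(v)$, by data processing. Using (6) and letting $n\to\infty$ yields

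$$
(\log2)\,\mathbb ES\le J(v)+Cm(v)\le B(\ell)+C'm(\ell). \tag{7}
$$

*Step 3: the remaining queries.* Put $k=k(\ell)$ and $n_0=\lceil\int_\ell^v dz/g(z)\rceil$. Apply Proposition 4.3 to the posterior at time $S$, allocating $n_0$ queries to each of its $k$ largest eigenvalues. These eigenvalues are at most $v$, so by (4) they contribute at most $k\ell$.

The other $d-k$ eigenvalues sum to at most $\sum_{i>k}(\Sigma_S)_{ii}$. By total variance, this has expectation at most $\sum_{i>k}\lambda_i$. The risk is therefore at most $D(\ell)$.

Finally, (2) gives

$$
n_0\le1+\frac4{\alpha^2\ell}+C_1\log_+\frac1{\alpha^2\ell}.
$$

Adding $kn_0$ to the bound on $\mathbb ES$ completes the proof. □

### A.2. Proofs for Section 4.1: arbitrary procedures

**Proof of Proposition 4.5.** Let $p_s$ be the probability of $y_s=1$ given $\theta$ and the past, and let $x_s$ be the query's slope vector. The score $\sum_{s\le\tau}x_s(y_s-p_s)$ is a stopped martingale, so

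$$
F\le\alpha^2\,\mathbb E\sum_{s\le\tau}p_s(1-p_s).
$$

The chain rule gives

$$
I\le\mathbb E\sum_{s\le\tau}\big(\log2-h_b(p_s)\big).
$$

With $r=2p-1$,

$$
\log2-h_b(p)=\sum_{j\ge1}\frac{r^{2j}}{2j(2j-1)}\le r^2\log2=\big(1-4p(1-p)\big)\log2.
$$

Combining the three bounds proves the claim. □

The next two lemmas compare a procedure with the Gaussian observation $W_v$. Write $\theta_{\le k}$ for the first $k$ coordinates.

**Lemma A.1.** *For every $v>0$, the following hold.*

*(a) For every $k\le d$, $J(v)\ge\frac12\sum_{i\le k}\log(\lambda_i/v)-C_0k$. In particular, $J(v)\ge B(v)-C_0m(v)$.*

*(b) The ratio $M(v)/v$ is nonincreasing, and $J(v)-J(w)=\frac12\int_v^wM(z)z^{-2}dz$ for $w>v$.*

*(c) $M(v)\ge c_0D(v)$ for a universal $c_0\in(0,1]$.*

*Proof.* For (a), keep only the first $k$ coordinates of $W_v$. Their mutual information with $\theta$ is at least $h(\theta_{\le k})-\frac k2\log(2\pi ev)$. Apply (F2).

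For (b), put $s=1/v$ in (F3). By (F5), $A_s\preceq s^{-1}\mathrm{Id}$, so $s\,\mathbb E\operatorname{tr}A_s$ is nondecreasing in $s$. The integral formula is the first identity of (F3).

For (c), write $k=k(v)$, $m=m(v)$ and $\mu_i=\min(\lambda_i,v)$. Let $e_1\ge\dots\ge e_d$ be the eigenvalues of $\mathbb E\operatorname{Cov}(\theta\mid W_v)$. Put $n_1=\max(k,\lceil m/2\rceil)\le d$.

For $n\ge n_1$, the Gaussian entropy bound, eigenvalue interlacing, (F2) and (5) give

$$
\begin{aligned}
\tfrac12\sum_{i\le n}\log(2\pi e\,e_i)
&\ge h(\theta_{\le n}\mid W_v)\ge h(\theta_{\le n})-J(v)\\
&\ge\tfrac12\sum_{i\le n}\log(2\pi e\,\mu_i)-C_0n-\tfrac m2.
\end{aligned}
$$

Thus $\prod_{i\le n}e_i\ge\prod_{i\le n}(\gamma\mu_i)$, where $\gamma=e^{-2C_0-2}$.

Set $\mu_i'=\min(\mu_i,\mu_{n_1})$. For $n<n_1$, the geometric mean of $e_1,\dots,e_n$ is at least that of $e_1,\dots,e_{n_1}$, and hence at least $\gamma\mu_{n_1}$. Therefore $\prod_{i\le n}e_i\ge\prod_{i\le n}(\gamma\mu_i')$ for every $n$. Weak log-majorization implies weak majorization, so $M(v)\ge\gamma\sum_i\mu_i'$.

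If $n_1=k$, the last sum is $D(v)$. Otherwise it is at least $D(v)-(n_1-1)v\ge D(v)/2$. Take $c_0=\gamma/2$. □

**Lemma A.2.** *For a procedure with risk $R$, every $v>0$ and every $0\le k\le d$,*

$$
I\ge J(v)-\frac R{2v}, \tag{8}
$$

$$
v^2F\ge M(v)-\mathbb E\operatorname{tr}\operatorname{Cov}(\theta\mid W_v,Y)\ge M(v)-R, \tag{9}
$$

$$
I(\theta;Y\mid\theta_{\le k})\le\frac1{2v}\sum_{i>k}\lambda_i+\frac{vF}2. \tag{10}
$$

*Also, $I\le J(v)+vF/2$.*

*Proof.* The Gaussian entropy bound gives $I(\theta;W_v\mid Y)\le R/(2v)$. The chain rule then gives (8).

The law of $\theta$ given $W_v$ satisfies the hypothesis of (F5). Conditioning further on $Y$ multiplies its density by a factor proportional to $L_Y$. Averaging (F5) gives

$$
\mathbb E\big\|\mathbb E[\theta\mid W_v,Y]-\mathbb E[\theta\mid W_v]\big\|^2
\le2v\,I(\theta;Y\mid W_v)\le v^2F.
$$

Total variance gives (9), and the chain rule gives the last assertion.

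The same argument applies to the remaining coordinates after conditioning on $\theta_{\le k}$. It gives $I(\theta;Y\mid W_v,\theta_{\le k})\le vF/2$. Adding $I(\theta;W_v\mid\theta_{\le k})\le\sum_{i>k}\lambda_i/(2v)$ proves (10). □

Theorem 4.7 needs more. We must show that learning a few coordinates very accurately reveals little about the rest. The next lemma does this by mixing with an independent copy, a convexity argument in the spirit of Cover & Zhang (1994).

**Lemma A.3.** *Let $X\in\mathbb R^n$ be log-concave with identity covariance, and let $U=\sqrt sX+G'$ with $0<s\le1$. For $k\le n$ and $0<\eta\le1/2$,*

$$
I(X_{\le k};U)\le k\log(1/\eta)+2\eta n.
$$

*Proof.* Let $X'$ be an independent copy of $X$, and set $\tilde X=(1-\eta)X+\eta X'$. Let $P$ be the law of $(X,U)$, and let $Q_{X'}$ be the conditional law of $(\tilde X,U)$ given $X'$.

The entropy of $Q_{X'}$ is $h(X,U)+n\log(1-\eta)$. If $X$ has density $e^{-V}$, convexity gives $\mathbb EV(\tilde X)\le\mathbb EV(X)$. Moreover,

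$$
\mathbb E\|U-\sqrt s\tilde X\|^2=n+2s\eta^2n.
$$

Consequently,

$$
\mathbb E\,\mathrm{KL}(Q_{X'}\|P)\le s\eta^2n-n\log(1-\eta)\le2\eta n.
$$

Now retain only $U$ and the first $k$ coordinates. Let $p(\cdot\mid U)$ be the conditional density of $X_{\le k}$. The marginal of $U$ is the same under both laws, so data processing gives

$$
\mathbb E[-\log p(\tilde X_{\le k}\mid U)]-h(\tilde X_{\le k}\mid U,X')\le2\eta n.
$$

By Gibbs' inequality, the first term is at least

$$
h(\tilde X_{\le k}\mid U)\ge h(\tilde X_{\le k}\mid U,X)=h(X_{\le k})+k\log\eta.
$$

The subtracted entropy equals $h(X_{\le k}\mid U)+k\log(1-\eta)$, which is at most $h(X_{\le k}\mid U)$. Rearranging proves the lemma. □

**Lemma A.4.** *Let $0<\varepsilon\le1/2$. If a procedure has risk $R\le(1-\varepsilon)D(\ell)$, then*

$$
I\ge c\varepsilon^2m(\ell),\qquad F\ge c\varepsilon^5m(\ell)/\ell.
$$

*Proof.* Write $m=m(\ell)$, $I_k=I(\theta;Y\mid\theta_{\le k})$ and

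$$
\beta_i=\operatorname{Var}(\mathbb E[\theta_i\mid Y])/\lambda_i\in[0,1].
$$

Fix $n\le d$ and $0<s\le1/2$. Put $X=(\theta_i/\sqrt{\lambda_i})_{i\le n}$ and $U=\sqrt sX+G'$. By (F4) and the chain rule,

$$
\tfrac12ns(1-C_3s)\le I(X;U)\le I(Y;U)+\tfrac s2\sum_{i\le n}(1-\beta_i).
$$

Since $Y$ and $U$ are independent given $\theta$, we have $I(Y;U)\le I(\theta_{\le k};U)+I_k$. For $k\le n$, Lemma A.3 with $\eta=s^2$ yields

$$
\sum_{i\le n}\beta_i\le(C_3+4)sn+\frac2s\big(2k\log(1/s)+I_k\big). \tag{11}
$$

This also holds for $k>n$, because the left side is then at most $k$.

Next,

$$
R\ge\sum_i\min(\lambda_i,\ell)(1-\beta_i)=D(\ell)-\int_0^\ell\sum_{i\le k(z)}\beta_i\,dz.
$$

Insert (11), use $\int_0^\ell k(z)\,dz=D(\ell)$, and choose $s=\varepsilon/(2C_3+8)$. For every $k$, we obtain

$$
2k\log(1/s)+I_k\ge\varepsilon sm/4. \tag{12}
$$

Taking $k=0$ proves the first claim.

For the second, let $v=K\ell$ and $k=k(v)$. Equations (10) and (12) give

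$$
c\varepsilon^2m\le2\log(1/s)\,m(v)+vF/2.
$$

By Lemma A.1(c) and (9), $c_0v\,m(v)\le R+v^2F\le\ell m+v^2F$. Hence

$$
c\varepsilon^2m\le C\log(1/\varepsilon)\,\big(m/K+K\ell F\big).
$$

Choose $K$ to be a sufficiently large constant multiple of $\varepsilon^{-2}\log(1/\varepsilon)$. Then

$$
\ell F\ge\frac{c\varepsilon^4m}{\log^2(1/\varepsilon)}\ge c'\varepsilon^5m.\qquad\square
$$

### A.3. Proofs for Section 4.1: optimality

**Proof of Theorem 4.6.** Write $\ell=\ell_t$, $m=m(\ell)$ and $D=D(\ell)$.

*Lower bound.* By Proposition 4.5, every procedure with $\mathbb E\tau\le T(\ell)$ satisfies

$$
I\le B(\ell)\qquad\text{or}\qquad F\le m/\ell. \tag{13}
$$

In the first case, take $v=\ell e^{-2(C_0+1)/c_0}$. Lemma A.1 gives

$$
J(v)\ge J(\ell)+\tfrac12c_0m\log(\ell/v)\ge B(\ell)+m.
$$

Then (8) gives $R\ge2vm=cD$.

In the second case, take $v=c_0\ell/2$. Since $D(v)\ge vm$, Lemma A.1(c) and (9) give

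$$
R\ge c_0vm-v^2m/\ell=c_0^2D/4.
$$

*Upper bound.* Theorem 4.4 implies, for a universal $C_2$ and every $\ell'$,

$$
\mathbb E\tau_{\ell'}\le\frac{B(\ell')}{\log2}+C_2m(\ell')\left(1+\frac1{\alpha^2\ell'}\right). \tag{14}
$$

Let $j=k(2\ell)$. If $j=0$, take $\ell'=\lambda_1$. No query is asked, and the risk is $\operatorname{tr}\Sigma\le2D$.

Otherwise take $\ell'=KD/j\ge K\ell$, for a large universal $K\ge4$. Since $\sum_{i>j}\lambda_i\le2D$, we have $D(\ell')\le(K+2)D$. It remains to check the budget.

For $i\le j$, put $r_i=\min(\lambda_i,\ell')/\ell>2$. Then

$$
m(\ell')\le\sum_{i\le j}\min(1,r_i/K)+\frac{2j}K\le2\sum_{i\le j}\min(1,r_i/K).
$$

For $r\ge2$ and $K\ge4$, we have $\min(1,r/K)\le\log r/\log K$. Therefore

$$
m(\ell')\le\frac{4\big(B(\ell)-B(\ell')\big)}{\log K},\qquad
\frac{m(\ell')}{\ell'}\le\frac{2j}{K\ell}\le\frac4K\sum_{i\le j}\left(\frac1\ell-\frac1{\lambda_i}\right).
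$$

For large $K$, substituting these bounds in (14) gives $\mathbb E\tau_{\ell'}\le T(\ell)=t$.

*Entropy.* By (13), (5) and the last assertion of Lemma A.2, every procedure with budget $t$ has $I\le B(\ell)+m$. Our procedure has risk at most $CD$, so (8) and Lemma A.1(a) give $I\ge B(\ell)-Cm$. The expected posterior entropy is $h(\theta)-I$. □

**Proof of Theorem 4.7.** Consider any procedure with $\mathbb E\tau\le t$ and risk $R$. By Theorem 4.6, $R>0$. If $(1+\varepsilon)R\ge\operatorname{tr}\Sigma$, then $R_n\le(1+\varepsilon)R$ for every $n$.

Otherwise choose $\ell$ with $D(\ell)=(1+\varepsilon)R$, and write $m=m(\ell)$. Then $R\le(1-\varepsilon/2)D(\ell)$. Lemma A.4 and Proposition 4.5 give

$$
m\left(1+\frac1{\alpha^2\ell}\right)\le C\varepsilon^{-5}t.
$$

Equation (8) and Lemma A.1(a) give $B(\ell)\le I+(C_0+\frac12)m$. Hence $T(\ell)+m\le C\varepsilon^{-5}t$.

By Proposition 4.3 and (4), $R_n\le D(\ell)$ as soon as $n$ is at least

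$$
\sum_{i\le k(\ell)}\left\lceil\int_\ell^{\lambda_i}\frac{dz}{g(z)}\right\rceil\le2C_1T(\ell)+m\le C\varepsilon^{-5}t.
$$

Take the infimum over procedures. □

**Proof of Theorem 4.8.** Write $T=T(\ell)$ and $x=1/(\alpha^2\ell)$. The definition of $\delta$ gives

$$
m(\ell)\le(1+\delta)k,\qquad k\le2\delta B(\ell),\qquad
T\ge\frac{B(\ell)}{\log2}+4kx(1-e^{-1/\delta}).
$$

Thus $k\le C\delta T$ and $kx\le CT$, and so $k\log_+x\le k\sqrt x\le C\sqrt\delta\,T$. Theorem 4.4 now gives the two upper inequalities.

For the lower inequality, consider a procedure with risk $R\le D(\ell)\le(1+\delta)k\ell$. By (8) and Lemma A.1(a),

$$
I\ge B(\ell)-Ck\ge(1-C\delta)B(\ell). \tag{15}
$$

Put $\eta=\delta^{1/3}$, $v=\eta\ell$ and $w=\lambda_k$. Lemma A.1(a), Lemma A.1(b) and (5) give

$$
\frac{M(v)}{2v}\log\frac wv\ge J(v)-J(w)\ge\frac k2\log\frac wv-(C_0+1)k.
$$

Since $\log(w/v)\ge1/\delta$, it follows that $M(v)\ge kv(1-C\delta)$.

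Given both $W_v$ and $Y$, estimate the first $k$ coordinates by those of $(\eta\hat\theta+W_v)/(1+\eta)$. Estimate the others by their prior means. This shows that

$$
\mathbb E\operatorname{tr}\operatorname{Cov}(\theta\mid W_v,Y)
\le\frac{\eta^2R+kv}{(1+\eta)^2}+\delta k\ell
\le k\ell\left(\frac\eta{1+\eta}+2\delta\right).
$$

Equation (9) therefore yields

$$
F\ge\frac k\ell\left(\frac1{1+\eta}-\frac{C\delta}{\eta^2}\right)\ge(1-C\delta^{1/3})\frac k\ell. \tag{16}
$$

Insert (15) and (16) into Proposition 4.5. □

**Proof of Proposition 4.9.** (a) The original DURM places its $s$th threshold at the posterior mode $\hat\theta_s$ (Heo et al., 2026, Proposition 4.2), and $\hat\theta_1=0$. Orient the queries so that $y=1$ means "above". The mode satisfies

$$
\hat\theta_s/\sigma^2=\sum_{j<s}\big(y_j-\phi(\hat\theta_s-\hat\theta_j)\big)
\le s\exp\Big(\max_{j<s}\hat\theta_j-\hat\theta_s\Big).
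$$

If $\hat\theta_s\ge1$ and $s\le\sigma$, this gives $\hat\theta_s\le\max_{j<s}\hat\theta_j+3\log\sigma$. The same bound is immediate if $\hat\theta_s<1$. The first $t$ thresholds are therefore at most $3t\log\sigma\le\sigma/2$.

For every $\theta\ge\sigma$, all responses equal one with probability at least $1-te^{-\sigma/2}\ge1/2$. On this event the transcript is fixed. Every estimator thus has risk at least

$$
\tfrac12\inf_a\mathbb E\big[(\theta-a)^2\mathbf 1\{\theta\ge\sigma\}\big]=c\sigma^2.
$$

The claim for exact DURM is Theorem 4.4 with $\ell=1$.

(b) Let $q=\lfloor\sqrt N\rfloor$ and $\theta=(X,Z)$. Here $X$ is uniform on the standard basis of $\mathbb R^N$, and $Z\sim\mathcal N(0,(2/N)\mathrm{Id}_q)$ is independent of $X$. Halfspace queries can test whether $X$ belongs to any given set of basis vectors. Bisection therefore identifies $X$ with $\lceil\log_2N\rceil$ queries, leaving risk $2q/N\le2/\sqrt N$.

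The covariance of $X$ is at most $N^{-1}\mathrm{Id}$. After fewer than $q$ queries involving only $Z$, the two blocks remain independent. Some direction in the $Z$ block is orthogonal to all those queries and still has variance $2/N$. By induction, the first $q$ queries of exact DURM involve only $Z$. The risk from $X$ remains $1-1/N$. □

### A.4. Proofs for Section 4.2

**Proof of Theorem 4.10.** Put $\phi_j=\phi(x_j+\theta_j)$ and $p=\prod_j\phi_j$. Queries with $p\equiv1$ carry no information. For any other query, the Fisher information of one response has trace

$$
\frac p{1-p}\sum_j(1-\phi_j)^2\le p\sum_j(1-\phi_j)\le p\log\frac1p\le h_b(p).
$$

The proof of Proposition 4.5 therefore gives $I+F\le(\log2)\,\mathbb E\tau$. Thus (13) holds with $3m/\ell$ in place of $m/\ell$. Lemmas A.1 and A.2 require log-concavity only of the prior. The lower bound follows as in Theorem 4.6, taking $v=c_0\ell/6$ in the second case.

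Under the single-skill rule, every posterior is log-concave. Each coordinate variance is a supermartingale. By the proof of Proposition 4.2, the selected variance $z$ decreases in expectation by at least $g(z)$.

We can therefore repeat the proofs of Proposition 4.3 and Theorem 4.4 with the vector of coordinate variances in place of the spectrum. Make the same replacement in the stopping rule (3), and leave the bound (5) on $J$ unchanged. At level $\ell'$, the risk is at most $\ell'\tilde m$, where $\tilde m=\sum_j\min(\Sigma_{jj}/\ell',1)$, and

$$
\mathbb E\tau\le\frac{B(\ell')}{\log2}+Cm(\ell')+C\tilde m\,(1+1/\ell').
$$

If $\Sigma$ is diagonal, then $\tilde m=m(\ell')$. This is (14), and the proof of Theorem 4.6 applies.

For general $\Sigma$, take $\ell'=K\ell_t$ with $K$ a large universal constant, and assume $\ell_t\le\lambda_d/K$. The risk is at most $Kd\ell_t=KD(\ell_t)$. Moreover, $B(\ell_t)-B(\ell')=\frac d2\log K$, and the second term of $T(\ell_t)$ is at least $2d/\ell_t$. For large $K$, these absorb $Cd$ and $Cd/\ell'$, respectively. Hence $\mathbb E\tau\le t$. □
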